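# The Exact Basin of Single-Pair Rigid Body Estimation with Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** A rigid body transformation can be estimated by gradient steps that each use one random pair of corresponding points. We determine the initial estimates from which this iteration reaches the least squares solution, and the time it takes. We work in any dimension $d\ge3$, with sufficiently small steps and with the rotation chart recentred at each step. We assume that the solution is unique and that the markers are either centred or span the space linearly. There is no noise model. Every initial estimate succeeds, with one exception: if the markers lie in a hyperplane through their origin and the measured points lie in a hyperplane, the estimates that match these hyperplanes upside down fail, and no others do. From distance $\delta\le1$ to this set, the step $\eta$ gives mean square error $O(\eta)$ after $O(\eta^{-1}\log(1/\eta\delta))$ iterations, with constants depending on the data. These orders are sharp. For three non-aligned markers, moving the origin off their plane removes the exception.

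**Keywords** Pose estimation · Rotation estimation · Stochastic gradient descent · Global convergence

## 1 Introduction

Fitting a rotation and a translation to pairs of corresponding points is a basic operation in tracking and registration. Its least squares solution is known in closed form [3,11]. When the pairs arrive one by one, it is convenient to correct a running estimate after each of them [2,10,15].

Hersch, Billard and Bergmann [10] introduced such an estimator, IERBT, and stated that it converges to the least squares solution for any three or more non-aligned points. Their argument treats centred markers, exact data and the averaged gradient. It overlooks the saddle points given by half-turns about the principal axes, and Section 3 shows that the statement fails for some initial estimates.

Here we find all the initial estimates that fail, for the version of the estimator whose rotation chart follows the current estimate. The result holds for small steps, in any dimension $d\ge3$, for centred or linearly spanning markers, and for arbitrary measurements with a unique least squares solution. It comes with a finite-time bound of the correct order.

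Later work gives guarantees of three kinds. For methods that use all pairs at each step, Yang, Doran and Slotine [21] show that the wrong equilibria of a damped rigid body are unstable for generic data. Alimisis and Vandereycken [1] prove linear convergence of gradient descent on the orthogonal group from within distance $\pi$ of the solution. For single-pair methods with known translation in 3D, quaternions give a streaming eigenvector problem, for which explicit rates are known from a random start [13]. Finally, general theorems on saddle avoidance from every start require gradient noise in the unstable directions [6,12,18]. This fails here even for exact, generic, centred data (Section 4). Qiu et al. [19] dispense with that hypothesis by a pathwise stable manifold argument, but such arguments do not identify the exceptional starts. To our knowledge, neither the exact exceptional set nor a rate valid at every other start was known.

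Section 2 defines the iteration and states the result. Section 3 applies it to three markers, and Section 4 shows that it is sharp. The proofs are in the appendices.

## 2 Single-Pair Rigid Body Transformation Estimation

### 2.1 Parametrization

A transformation is a pair $T=(R,t)\in SO(d)\times\mathbb R^d$, acting by $Tx=Rx+t$. Distances refer to the product Riemannian metric, and $a\wedge b=ab^\top-ba^\top$.

Small rotations are parametrized by a real analytic map $\Phi$ from a neighbourhood of $0$ in the skew-symmetric matrices to $SO(d)$. We require that $\Phi(\Omega)=I+\Omega+O(\|\Omega\|^2)$ and that $\Phi(\Omega)$ fixes $\ker\Omega$ pointwise. The exponential and Cayley maps qualify. So does the Rodrigues parametrization of [10], with Rodrigues vector equal to half the axial vector of $\Omega$.

### 2.2 Estimation

Given markers $x_1,\dots,x_n$ and measurements $y_1,\dots,y_n$ in $\mathbb R^d$, let

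$$E_i(T)=\tfrac12|y_i-Tx_i|^2,\qquad E=\frac1n\sum_iE_i,\qquad E^*=\min E .$$

Fix gains $\alpha,\beta>0$. At each iteration an index $i$ is drawn uniformly and independently. With $r=y_i-T_kx_i$, the estimate becomes

$$R_{k+1}=\Phi(\eta\beta\; r\wedge R_kx_i)\,R_k,\qquad t_{k+1}=t_k+\eta\alpha\,r. \tag{1}$$

For $d=3$ this is the step of [10], taken in the Rodrigues chart centred at $R_k$. Our positive results concern (1). We do not prove them for the fixed chart of [10], which is singular at half-turns.

### 2.3 Convergence

We make the following assumption.

**(H)** We have $d\ge3$, the function $E$ has a unique minimizer $T^*$, and the markers either are centred ($\sum_ix_i=0$) or span $\mathbb R^d$ linearly.

Centring is the normalization used in [10]. Uniqueness holds for exact data whose markers have affine dimension at least $d-1$.

Call the data *flat* if the $x_i$ lie in a linear hyperplane $H$ and the $y_i$ lie in an affine hyperplane $H'$. The transformations that map $H$ onto $H'$ then form two connected components. One of them, $\mathcal N_+$, contains $T^*$. The other is the *flipped set* $\mathcal N$, which has codimension $d$. Put

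$$\delta(T)=\min\{1,\operatorname{dist}(T,\mathcal N)\}.$$

For data that are not flat, put $\mathcal N=\emptyset$ and $\delta\equiv1$.

**Proposition 1** *Assume (H), and let $\mathcal K$ be a bounded set of transformations. There are $\eta_0,c,C>0$, depending only on the data, $\alpha,\beta,\Phi$ and $\mathcal K$, such that the following holds for all $0<\eta\le\eta_0$ and $T_0\in\mathcal K$.*

*(a) If $T_0\in\mathcal N$, then $T_k\in\mathcal N$ for all $k$.*

*(b) If $T_0\notin\mathcal N$, then for all $k\ge0$,*

$$\mathbb E\operatorname{dist}(T_k,T^*)^2\le \frac{C\,e^{-c\eta k}}{\eta\,\delta(T_0)}+C\eta E^*. \tag{2}$$

**Corollary 1** *In the same setting, let $T_0\in\mathcal K\setminus\mathcal N$.*

*(a) If $E^*=0$, then $T_k\to T^*$ almost surely at a geometric rate.*

*(b) For any $E^*$, run stages $j=0,1,\dots$, using the step $\eta_j=2^{-j}\eta$ for $\lceil a\eta_j^{-1}\log(1/\eta_j)\rceil$ iterations. If $a$ is a sufficiently large constant, then $T_k\to T^*$ almost surely and $\mathbb E\operatorname{dist}(T_k,T^*)^2=O(k^{-1}\log k)$.*

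Appendix A proves the proposition and Appendix B the corollary.

## 3 Three markers

### 3.1 Description

The tracking experiment of [10] uses three markers in $\mathbb R^3$. Consider one frame, with three non-aligned markers and three non-aligned measurements. The centred cross-covariance has rank two, so the least squares solution is unique. The origin of the marker coordinates is the point about which (1) turns the body. We may choose it freely without changing the least squares problem.

### 3.2 Results

If the origin is the centroid, the data are flat. By Proposition 1, the starts that fail are exactly those that put the marker triangle in the plane of the measured triangle with the opposite orientation.

If the origin is off the plane of the markers, the three vectors $x_i$ are linearly independent. Then (2) holds with $\delta\equiv1$, and no start fails.

The failure also occurs for the original IERBT. Take non-aligned markers with third coordinate zero, let $y_i=\operatorname{diag}(1,-1,-1)x_i$, and start from the identity. Let $b$ be the Rodrigues vector. Conjugation by $\operatorname{diag}(1,1,-1)$ preserves every $E_i$ and changes the signs of $b_1,b_2,t_3$. Hence the derivatives of $E_i$ in these three variables vanish when the variables do. The rescalings of $b$ and of its increment in [10] also keep them zero. For any step sizes, every iterate is therefore a rotation about the third axis, at angle $\pi$ from the true rotation.

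### 3.3 Discussion

Centring has no effect on the least squares problem, but it does affect the iteration. For three markers, convergence from every start holds for (1) once the origin is lifted out of their plane.

## 4 Sharpness

### 4.1 Description

The bound (2) contains a delay $\eta^{-1}\log(1/\delta)$, a delay $\eta^{-1}\log(1/\eta)$ and a residual error of order $\eta$. Each of them occurs.

### 4.2 Results

**Proposition 2** *Assume (H). There are $c,C>0$ such that, for all small $\eta$:*

*(a) For flat data and $T_0\in\mathcal K\setminus\mathcal N$, we have $\operatorname{dist}(T_k,T^*)\ge c$ whenever $\eta k\le c\log(1/\delta(T_0))-C$.*

*(b) There is a start $T_0\notin\mathcal N$, independent of $\eta$, with $\mathbb E\operatorname{dist}(T_k,T^*)^2\ge c$ whenever $\eta k\le c\log(1/\eta)$.*

*(c) If $E^*>0$, then $\liminf_k\mathbb E\operatorname{dist}(T_k,T^*)^2\ge c\eta$ for all $T_0\in\mathcal K$.*

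Appendix B contains the proof.

### 4.3 Discussion

The translation update is essential for Proposition 1. Let $y_i=x_i$, and freeze $t$ at its correct value $0$. If $R$ has the eigenvalue $-1$, its eigenspace has dimension at least two, so it contains a vector $w\ne0$ orthogonal to $x_i$. Then $w$ is also orthogonal to $Rx_i$, and the updated rotation still sends $w$ to $-w$. A whole hypersurface of starts therefore fails, whatever the markers.

The usual noise hypothesis fails for a related reason. Take centred, spanning, exact data, and consider the half-turn in the plane of the two principal axes of least variance. Its only unstable direction is rotation in that plane (see the proof of Lemma 1), and every $E_i$ is stationary in that direction. The iteration escapes because steps for different pairs do not commute.

## 5 Conclusion

Under (H) and for small steps, the flipped set is the only obstruction to convergence of (1), and the convergence time is known up to constant factors. Our constants come from compactness and are not explicit. We have not classified the starts for markers that are uncentred but lie in a hyperplane through their origin.

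## A Proof of Proposition 1

Throughout, $\eta$ is small, and $c,C$ denote positive constants independent of $\eta$ and of the start.

### A.1 Normalization and critical points

Multiplying $x_i,y_i,t$ by $\sqrt{\beta/\alpha}$ and $\eta$ by $\alpha$, we may take $\alpha=\beta=1$. Replacing $y_i$ by $(T^*)^{-1}y_i$ and $\Phi$ by a conjugate, we may take $T^*$ to be the identity.

Give the tangent vector $(\Omega R,b)$ the squared length $\frac12\|\Omega\|_F^2+|b|^2$. Then $V_i=-\operatorname{grad}E_i$ is the field

$$\dot R=(y_i-t)x_i^\top-Rx_i(y_i-t)^\top R,\qquad \dot t=y_i-Rx_i-t. \tag{3}$$

The step (1) is an analytic map $F_i$, equal in a chart to $z+\eta V_i(z)+O(\eta^2)$. Write $V=\frac1n\sum V_i$ and $f=E-E^*$. Enlarge $\mathcal K$ to the product of $SO(d)$ with a closed ball of radius at least $\max_i(|x_i|+|y_i|)$. The steps then preserve $\mathcal K$.

The following description of the critical points is classical; compare [7,9].

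**Lemma 1** *The function $f$ has finitely many critical values $0=v_0<v_1<\cdots$. Its critical set is a finite union of compact manifolds, whose tangent spaces are the kernels of the Hessian. At every critical point other than $T^*$, called a saddle, the Hessian has a negative eigenvalue. On $\mathcal K$,*

$$\operatorname{dist}(T,\mathrm{Crit})\le C|V|,\qquad |V|^2\ge c\min_j|f-v_j|,\qquad f\asymp\operatorname{dist}(T,T^*)^2. \tag{4}$$

*Proof* Let $M=\frac1n\sum(y_i-\bar y)(x_i-\bar x)^\top$. Up to a constant,

$$E=-\operatorname{tr}(M^\top R)+\tfrac12|t+R\bar x-\bar y|^2 .$$

A point is critical exactly when $t=\bar y-R\bar x$ and $S=R^\top M$ is symmetric. The eigenvalues $m_1\ge\dots\ge m_d$ of $S$ are then signed singular values of $M$ with product $\det M$. So there are finitely many critical values.

In an eigenbasis of $S$, the Hessian of the first term along $Re^{\Omega}$ is $\sum_{a<b}(m_a+m_b)\Omega_{ab}^2$. If it is nonnegative, then $m_{d-1}\ge|m_d|$, which determines all the $m_a$. All such critical points have the same value, which must be the minimum.

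The kernel consists of the $\Omega$ with $S\Omega=-\Omega S$. For these, $e^{-\Omega}S=Se^{\Omega}$ is symmetric, so the kernel exponentiates to a manifold of critical points. Take local coordinates $(p,q)$ in which this manifold is $q=0$. Since $\partial_q^2f$ is invertible, we have $|V|\ge c|q|$, and $f$ differs from the critical value by $O(|q|^2)$. The Hessian at $T^*$ is positive definite, by uniqueness. Compactness gives the remaining claims. □

In particular, $M$ is symmetric and any two of its eigenvalues have positive sum. So its rank is at least $d-1$.

At a saddle, the linearization $D=-\operatorname{Hess}f$ of $V$ is symmetric. Let $\mathcal E^+$ be the sum of its positive eigenspaces, and $\mathcal E^-$ the orthogonal complement. By Lemma 1, this splitting is continuous in the saddle, and the positive eigenvalues are at least some fixed $\lambda>0$.

*Flat data.* Here $\bar x=\bar y=0$. The range of the symmetric matrix $M$ lies in both hyperplanes, so $H=H'=\nu^\perp$ for a unit vector $\nu$, and $M$ is positive definite on $H$. Thus

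$$\mathcal N_+=\{R\nu=\nu,\ t\in H\},\qquad \mathcal N=\{R\nu=-\nu,\ t\in H\}.$$

On both sets, $r$ and $Rx_i$ lie in $H$. Hence the steps and the fields $V_i$ preserve both sets. This proves part (a).

The steps are $O(\eta)$-close to the identity in $C^1$, so they and their local inverses preserve $\mathcal N$ and have Lipschitz constant $1+O(\eta)$. Therefore

$$e^{-C\eta}\delta(T)\le\delta(F_iT)\le e^{C\eta}\delta(T). \tag{5}$$

At a critical point, $t=0$ and $S^2=M^2$. So $R=Q\oplus\det Q$, where $Q$ is a symmetric involution of $H$ commuting with $M$. The value of $f$ is twice the trace of $M$ on the $(-1)$-eigenspace of $Q$.

The saddles of value $v_1$ are therefore those where $Q$ reverses a single eigenvector of the smallest eigenvalue of $M|_H$. We call them *low saddles*. They are the minimizers of $f$ on $\mathcal N$, and they have $\dim\mathcal E^+=1$.

### A.2 The effect of one block of steps

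Set

$$\ell=\log(1/\eta),\qquad B=\lceil\eta^{-2/3}\rceil,\qquad h=B\eta,\qquad \varepsilon=\eta^{1/4},\qquad \theta=\eta^{1/8}.$$

A *block* consists of $B$ consecutive steps.

Let $L$ be the Lie algebra generated by the $V_i$. For a word $w$ in the indices, let $P_wG$ be the function $G$ composed with the steps of $w$, performed from left to right. Then $P_{ww'}=P_wP_{w'}$. Moreover $P_w$ has a Taylor series $1+\eta V_w+\cdots$ with differential operators as coefficients, where $V_w$ is the sum of the fields of the letters.

Let $\mathcal P$ be the set of $W\in L$ for which there are words $u,u'$ of equal length and an *order* $\mu\ge1$ with

$$P_u-P_{u'}=\eta^\mu W+O(\eta^{\mu+1}).$$

**Lemma 2** *The span $L_0$ of $\mathcal P$ is an ideal of $L$, and $L=L_0+\mathbb RV$.*

*Proof* One-letter words give $V_i-V_j\in\mathcal P$. We continue with Mal'cev's words [16]. If $\Delta=P_u-P_{u'}$ is as above and $w$ is any word, then

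$$P_{uwu'}-P_{u'wu}=\Delta P_wP_{u'}-P_{u'}P_w\Delta=\eta^{\mu+1}[W,V_w+V_{u'}]+O(\eta^{\mu+2}).$$

Take $w=i$, then $w$ empty, and subtract. This gives $[W,V_i]\in L_0$, so $L_0$ is an ideal. The subalgebra $L_0+\mathbb RV$ contains all the generators. □

The next lemma combines Erdős's approach to the Littlewood–Offord problem [8] with the decoupling argument of [5].

**Lemma 3** *Fix $W_1,\dots,W_q\in\mathcal P$, with $q\ge0$ and orders adding up to $\mu$. Work in a chart where the steps have uniformly bounded derivatives of each order in $(\eta,z)$. Let $G$ be a real function on the ball of radius $\varepsilon$ about $z$, whose derivatives up to order $\mu+2q+1$ are bounded by a fixed power of $\ell$. Suppose that $|W_1\cdots W_qG(z)|\ge c$. Then the state $z_0$ reached from $z$ after one block satisfies*

$$\mathbb P\big(|G(z_0)|\le\eta^{\mu+1}\big)\le C\eta^{2^{-q}/3}.$$

*Proof* A block moves the state by $O(h)$, which settles the case $q=0$.

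Let $q\ge1$, and let $u_l,u_l'$ be the words of $W_l$. They are distinct because $W_l\neq0$. Cut the block into $q$ nearly equal segments, and segment $l$ into slots of length $|u_l|$. A slot is *free* if it reads $u_l$ or $u'_l$. The number $N_l$ of free slots is binomial with mean at least $cB$. Hence

$$\mathbb E(N_l+1)^{-1/2}\le\big(\mathbb E(N_l+1)^{-1}\big)^{1/2}\le C\eta^{1/3}.$$

Condition on the positions of the free slots and on all other letters. The choices in the free slots are independent uniform points $\omega_l\in\{0,1\}^{N_l}$.

Select one free slot in each segment. The mixed difference of $G(z_0)$ in these $q$ choices has the form

$$P_{w_0}(P_{u_1}-P_{u_1'})P_{w_1}\cdots(P_{u_q}-P_{u_q'})P_{w_q}G(z).$$

Each $P_{w_l}$ is the identity up to $O(h)$, at the cost of one derivative. Each difference of order $\mu_l$ is $\eta^{\mu_l}(W_l+O(\eta))$, at the cost of $\mu_l+1$ derivatives. So the expression equals $\eta^\mu(W_1\cdots W_qG(z)+o(1))$, uniformly in the other choices.

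All these differences thus have the same sign and size at least $c\eta^\mu$. Suppose $\omega_l$ and $\omega_l'$ are distinct and comparable in the coordinatewise order, for every $l$. By telescoping, the mixed difference over $\prod_l\{\omega_l,\omega_l'\}$ also has size at least $c\eta^\mu$. So its $2^q$ vertices cannot all belong to $\mathcal A=\{|G(z_0)|\le\eta^{\mu+1}\}$.

The cube $\{0,1\}^N$ can be partitioned into $\binom N{\lfloor N/2\rfloor}\le2^N(N+1)^{-1/2}$ chains [4]. Condition also on the chain containing each $\omega_l$, and draw $\omega_l'$ independently and uniformly from that chain. Applying the Cauchy–Schwarz inequality once for each $l$, and then Jensen's inequality, we get

$$\mathbb P(\mathcal A)^{2^q}\le\mathbb P(\text{all vertices lie in }\mathcal A)\le\sum_l\mathbb P(\omega_l=\omega'_l)\le\sum_l\mathbb E(N_l+1)^{-1/2}.\qquad\square$$

### A.3 Brackets at the saddles

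The fields $\sum_ic_iV_i$, with real $c_i$, are analytic and complete. Let $\Gamma$ be the group generated by their flows. We use the orbit theorem [17,20]: each orbit of a family of complete analytic fields is a connected immersed analytic submanifold, whose tangent space at $z$ is the value $L(z)$ of the generated Lie algebra.

If $E(z)>0$, the orbit $\Gamma z$ is unbounded. Indeed, some $E_i(z)$ is positive, and along $-V_i$ we have $\dot E_i=|V_i|^2\ge2E_i$. We can therefore study a saddle at the far end of its orbit, where the fields simplify.

**Lemma 4** *If $d\ge3$ and the markers span $\mathbb R^d$ linearly, then $L(z)$ is the whole tangent space whenever $E(z)>0$.*

*Proof* Since $\dim L(z)$ is constant on orbits, it suffices to treat large $\rho=|t|$. Write $S^j$ for a smooth function whose derivatives, of any order in $R$ and of order $m$ in $t$, are $O(\rho^{j-m})$. Write $(A,b)$ for the field $\dot R=RA$, $\dot t=b$. For $X=(A,b)$ and $X'=(A',b')$,

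$$[X,X']=\big(XA'-X'A+[A,A'],\ Xb'-X'b\big).$$

The combinations of elements of $L$ with smooth coefficients are closed under brackets and take their values in $L(z)$. So we may use such combinations.

Put $s=-R^\top t$. Then $V_i=(s\wedge x_i+S^0,\ y_i-Rx_i-t)$, and

$$V_is=\rho^2x_i-(s\cdot x_i)s+S^1,$$

$$[s\wedge x_i,s\wedge x_j]=(s\cdot x_i)\,s\wedge x_j-(s\cdot x_j)\,s\wedge x_i-\rho^2x_i\wedge x_j .$$

Substitution gives

$$[V_i,V_j]=\big(\rho^2x_i\wedge x_j+S^1,\ -R(x_i\wedge x_j)R^\top t+S^0\big).$$

Choose a basis of the skew-symmetric matrices among the $x_i\wedge x_j$. Divide by $\rho^2$ and invert a coefficient matrix of the form $I+S^{-1}$. For every constant skew-symmetric $A$, this produces a field

$$Z_A=\big(A,\ -\rho^{-2}RAR^\top t+S^{-2}\big).$$

The derivative of $RA'R^\top$ along $Z_A$ is $R[A,A']R^\top$. Therefore

$$[Z_A,Z_{A'}]-Z_{[A,A']}=\big(0,\ -\rho^{-2}R[A,A']R^\top t+S^{-2}\big).$$

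For $d\ge3$, commutators span the skew-symmetric matrices. After multiplying by $\rho$, we thus obtain every unit translation orthogonal to $t$, up to an error $O(1/\rho)$.

Finally, at a given point, subtract from $V_1$ the field $Z_A$ with the same first component. Since $A=O(\rho)$, the result is $(0,-t+O(1))$. For large $\rho$ these vectors span all translations, and the $Z_A$ supply the rotations. □

For centred markers we use the function $\chi(R)=\det(I+R)\ge0$. In this case $V$ reads $\dot R=M-RMR$, $\dot t=-t$. Jacobi's formula gives

$$V\chi=\varphi\chi,\qquad\varphi(R)=\operatorname{tr}\big((I-R)M\big). \tag{6}$$

At critical points, $\varphi=f$.

If $d\ge3$ and $H=\nu^\perp$, we also have, for normalized Haar measure,

$$\int_{SO(H)}\chi(RS)\,dS=2(1+\nu\cdot R\nu). \tag{7}$$

To see this, write $\det(I+RS)$ as the trace of $RS$ on the exterior algebra. Averaging over $S$ projects onto the invariants, which are spanned by $1$, $\nu$, and the volume elements of $H$ and $\mathbb R^d$. The corresponding diagonal entries of $R$ are $1$, $\nu\cdot R\nu$, $\nu\cdot R\nu$ and $1$.

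The next lemma allows $d=2$ and does not need a unique minimizer.

**Lemma 5** *Let the markers be centred, with linear span $H$. Suppose that either $H=\mathbb R^d$ and $d\ge2$, or $H$ is a hyperplane, $d\ge3$ and the $y_i$ span $\mathbb R^d$ affinely. Then $L(z^*)\not\subset\mathcal E^-$ at every critical point $z^*$ that is not a global minimizer.*

*Proof* Normalize one minimizer to be the identity, so that $\bar y=0$, $M$ is symmetric and (6) holds. Suppose $L(z^*)\subset\mathcal E^-$.

The linearization of $V$ on the orbit $\Gamma z^*$ then has nonpositive eigenvalues, and so does its action on polynomials. By (6), a lowest nonzero Taylor term of $\chi$ on the orbit would be an eigenfunction with eigenvalue $\varphi(z^*)>0$. Hence $\chi$ vanishes on the whole orbit, by analyticity.

Let $\mathcal Z$ be the set of limits $(R,e)$ of $(R_m,-t_m/|t_m|)$ along sequences in the orbit with $|t_m|\to\infty$. It is nonempty, and $\chi=0$ on it. Follow $\sum c_iV_i$ for a time $\sigma/|t_m|$, with $\sigma$ fixed. This changes $t_m$ by $O(1)$. Passing to the limit in (3), we see that $\mathcal Z$ is invariant under the fields

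$$Y_x:\qquad \dot R=ex^\top-Rxe^\top R,\qquad\dot e=0\qquad(x\in H).$$

Direct calculation gives $[Y_x,Y_{x'}]R=R(x\wedge x')$. So $\mathcal Z$ is also invariant under $R\mapsto RS$ for $S\in SO(H)$. If $H=\mathbb R^d$, this contradicts $\chi(I)\neq0$.

If $H=\nu^\perp$, then (7) gives $R\nu=-\nu$ on $\mathcal Z$. Differentiating this along $Y_x$ gives $e\cdot\nu=0$ on $\mathcal Z$. Now take $c_i=\nu\cdot y_i$. These numbers are not all zero, their sum is zero, and $\sum c_ix_i=nM^\top\nu=nM\nu=0$. Along $\sum c_iV_i$, the translation thus has the constant velocity $\sum c_iy_i$, whose $\nu$-component is $\sum c_i^2>0$. This gives a point of $\mathcal Z$ with $e\cdot\nu\ne0$, a contradiction. □

For data that are not flat, Lemmas 4 and 5 cover every saddle. For flat data, the fields on $\mathcal N_+$ are those of a $(d-1)$-dimensional problem with centred, spanning markers. The same is true on $\mathcal N$ after reflecting the $y_i$. So Lemma 5, applied within these sets, covers every saddle except the low ones.

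Since $V(z^*)=0$, Lemma 2 now shows that

$$\text{at every saddle other than a low saddle, some }W\in\mathcal P\text{ has }W(z^*)\notin\mathcal E^-. \tag{8}$$

### A.4 The low saddles

At a low saddle, (8) fails: all brackets are tangent to $\mathcal N$, while the unstable direction is normal to it. The following lemma takes its place.

**Lemma 6** *Near a low saddle $z^*$ there is an analytic function $U$ that vanishes on $\mathcal N$ and satisfies $dU(z^*)\ne0$ and $VU=\frac12\varphi U$. Moreover, there are finitely many products $P$ of elements of $\mathcal P$, the empty product being allowed, such that near $z^*$*

$$\max_P|PU(z)|\ge c\operatorname{dist}(z,\mathcal N). \tag{9}$$

*Proof* At $z^*$ the rotation is a half-turn in one plane. Nearby rotations have an invariant plane that depends analytically on $R$, on which they turn by an analytic angle $\pi+\vartheta(R)$. So $\chi$ is $\sin^2(\vartheta/2)$ times a positive analytic function. Hence $\chi=U^2$, with $U$ analytic and $dU(z^*)\ne0$. Equation (6) gives $VU=\frac12\varphi U$.

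The function $\chi$ vanishes on $\mathcal N$, and therefore so does every $PU$. It suffices to show that the differentials $d(PU)(z^*)$ span the conormal space of $\mathcal N$. Suppose instead that they all annihilate a vector $\xi$ that is not tangent to $\mathcal N$.

By Lemma 2, every product of elements of $L$ is a linear combination of operators $PV^j$. Each $V^jU$ is a smooth multiple of $U$. By Leibniz's rule, $d(P'U)(z^*)\xi=0$ for every product $P'$ of elements of $L$.

Let $g\in\Gamma$ be a composition of flows. If the flow times are small, Taylor expansion in them gives $d(U\circ g)(z^*)\xi=0$. Thus

$$\operatorname{Hess}\chi\,(g_*\xi,g_*\xi)=0\quad\text{at }g(z^*). \tag{10}$$

The left side is analytic in the flow times, so (10) holds for all $g\in\Gamma$.

Along $\mathcal N$, write $R=Q\oplus(-1)$. As normal coordinates, use the projection $a$ of $R^\top\nu$ on $H$, and $b=\nu\cdot t$. By (3), the normal components of a vector transported by $V_i$ obey

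$$\dot a=-(x_i\cdot a)\,Q^\top(y_i-t)-b\,x_i,\qquad\dot b=-x_i\cdot a-b .$$

Since $\chi\ge0$ vanishes on $\mathcal N$ and depends only on $R$, its Hessian there is a quadratic form $\mathfrak h_Q(a)$.

Consider the data $(Q,t,a,b)$ of the vectors $g_*\xi$ and of their scalar multiples. Let $\mathcal Z$ be the set of limits $(Q,e,a,b')$ of $(Q,-t/|t|,a,b/|t|)$ as $|t|\to\infty$. By (10), $\mathfrak h_Q(a)=0$ on $\mathcal Z$. The orbit is unbounded and $g_*\xi$ is never tangent to $\mathcal N$. So, by normalizing, we find a point of $\mathcal Z$ with $(a,b')\ne0$.

The time rescaling used in Lemma 5 shows that $\mathcal Z$ is invariant, for each $x\in H$, under

$$\dot Q=ex^\top-Qxe^\top Q,\qquad\dot a=-(x\cdot a)Q^\top e-b'x,\qquad \dot e=0,\qquad \dot b'=0. \tag{11}$$

The bracket of the fields (11) for $x$ and $x'$ is $\dot Q=Q(x\wedge x')$, $\dot a=-(x\wedge x')a$. So $\mathcal Z$ is invariant under $(Q,a)\mapsto(QS,S^\top a)$ for $S\in SO(H)$.

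Near $\mathcal N$, the right side of (7) is $2(1-\sqrt{1-|a|^2})$. Taking Hessians gives

$$\int_{SO(H)}\mathfrak h_{QS}(S^\top a)\,dS=2|a|^2 .$$

Thus $a=0$ throughout $\mathcal Z$. Then (11) forces $b'=0$ throughout $\mathcal Z$, a contradiction. □

### A.5 Descent between critical values

Call a block *balanced* if every index occurs in it with frequency within $\varepsilon$ of $1/n$. By Hoeffding's inequality, this fails with probability at most $2n\exp(-2\eta^{-1/6})$. So any $\eta^{-2}$ successive blocks are all balanced, except with probability at most $\eta^{10}$.

During a block the state moves by $O(h)$. In an analytic chart, a balanced block therefore acts by

$$z\mapsto z'=z+h\big(V(z)+O(\varepsilon)\big). \tag{12}$$

The same estimate holds on a fixed complex neighbourhood. On $\mathcal K$ it gives

$$f(z')\le f(z)-h\big(|V(z)|^2-C\varepsilon\big). \tag{13}$$

Let $\Delta(z)=\min_j|f(z)-v_j|$. If $\Delta(z)\ge\theta/2$, then (4) and (13) show that $f$ decreases by at least $ch\Delta(z)$. In any case it increases by less than $\theta/2$. Balanced blocks thus have two properties.

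**(D1)** They preserve $\{f\le v\}$ whenever $v$ is at distance at least $\theta$ from all critical values.

**(D2)** A run of $\lceil C\ell/h\rceil$ of them takes $\{f\le v_{j+1}-\theta\}$ into $\{f\le v_j+\theta\}$. If $v_j$ is the largest critical value, it takes all of $\mathcal K$ there.

For (D2), note that $v_{j+1}-f$ grows by a factor $1+ch$ per block until $f$ passes the midpoint of $[v_j,v_{j+1}]$. After that, $f-v_j$ shrinks by a factor $1-ch$ until it is at most $\theta$.

### A.6 Crossing a critical value

We use a localization and coupling argument in the manner of [14], and the Lyapunov–Perron construction for a fixed sample sequence, as in [19]. We carry out the latter in complex variables, to control the higher derivatives needed in Lemma 3.

**Lemma 7** *There are $\gamma,A_0>0$ such that the following holds for each fixed $A\ge A_0$ and small $\eta$. Let $j\ge1$ and $z\in\mathcal K\setminus\mathcal N$, with $f(z)\le v_j+\theta$. Run $1+J$ blocks from $z$, where $J=\lceil A\ell/h\rceil$. With probability at least $1-\eta^\gamma$, the final state $z'$ satisfies one of the following:*

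*(i) $f(z')\le v_j-\theta$;*

*(ii) the data are flat, $j=1$, and $\delta(z')\ge\eta^{-\lambda A/4}\delta(z)$.*

*Proof* Put $\tau=Jh$. Condition on the last $J$ blocks, which we may assume balanced. Let $z_0$ be the state after the first block, and $z_1,\dots,z_J$ the states after the others. Call an outcome of the first block *stuck* if (i) fails.

*Localization.* For a stuck outcome, $f(z_0)\le v_j+2\theta$, and all $f(z_m)$ exceed $v_j-\theta$ by (D1). Summing (13) gives $h\sum_{m<J}|V(z_m)|^2\le4\theta$. By (12) and the Cauchy–Schwarz inequality, the total displacement is $O(\sqrt{\theta\tau}+\varepsilon\tau)$. Also some $|V(z_m)|$ is $O(\sqrt\theta)$.

By (4), if a stuck outcome exists, there is a saddle $z^*$ of value $v_j$ within $O(\theta^{1/3})$ of $z$. Fix one. Every stuck trajectory stays within $O(\theta^{1/3})$ of it. By compactness, finitely many choices in (8) and Lemma 6 serve all saddles, so the constants below are uniform in $z^*$.

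*Coordinates.* Use the coordinates $(e^\Omega R(z^*),\,t(z^*)+b)$ about $z^*$, split orthogonally as $(z^+,z^-)\in\mathcal E^+\oplus\mathcal E^-$.

At a low saddle we modify them. The covector $dU(z^*)$ is an eigenvector of $D$ with positive eigenvalue. We may therefore replace the scalar coordinate $z^+$ by a constant multiple of $U$ without changing its differential. Write $z^-=(p,\xi')$, with $p$ tangent and $\xi'$ normal to $\mathcal N$, and put $\xi=(z^+,\xi')$. Then $\mathcal N=\{\xi=0\}$, and $D$ preserves the three factors.

*A holomorphic graph.* Put $\rho=\tau^{-2}$ and $K_\pm=I+hD|_{\mathcal E^\pm}$. By (12), the blocks act by

$$\zeta\mapsto\zeta+h\big(D\zeta+\Psi_m(\zeta)\big),\qquad 0\le m<J,$$

with $|\Psi_m|\le C\rho^2$ on the complex ball of radius $3\rho$. By Cauchy's estimate, $\Psi_m$ is $C\rho$-Lipschitz on the ball of radius $2\rho$.

A trajectory with $\zeta_0^-=w$ and $\zeta_J^+=0$ is a solution of

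$$\zeta_m^-=K_-^mw+h\sum_{l<m}K_-^{m-1-l}\Psi_l^-(\zeta_l),\qquad
\zeta_m^+=-h\sum_{m\le l<J}K_+^{m-1-l}\Psi_l^+(\zeta_l). \tag{14}$$

All matrix powers here have norm at most one. For complex $|w|\le\rho$, the right side maps the sequences bounded by $2\rho$ into themselves, with Lipschitz constant $C\rho\tau=o(1)$. Its fixed point defines a holomorphic function $g(w)=\zeta_0^+$. This function is real for real $w$, depends only on the last $J$ blocks, and satisfies $|g|\le C\tau\rho^2$.

Compare a stuck trajectory with the solution for $w=z_0^-$. Their difference $\Delta_m$ has $\Delta_0^-=0$. As long as $|\Delta_m^-|\le|\Delta_m^+|$,

$$|\Delta_{m+1}^+|\ge(1+h\lambda-Ch\rho)|\Delta_m^+|,\qquad|\Delta_{m+1}^-|\le(1+Ch\rho)|\Delta_m^+| .$$

So that inequality persists, and every stuck outcome satisfies

$$|z_J^+|\ge\eta^{-\lambda A/3}\,|z_0^+-g(z_0^-)|. \tag{15}$$

*Saddles that are not low.* By (8), there are $W\in\mathcal P$ and a unit vector $e\in\mathcal E^+$ with $e\cdot W(z^*)\ge c$. Let $G=e\cdot(z^+-g(z^-))$. On the ball of radius $\rho/2$, Cauchy's estimates bound $dg$ by $C\tau\rho=o(1)$, and each higher derivative by a power of $\ell$. Thus $WG(z)\ge c$, and Lemma 3 applies with $q=1$.

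By (15), a stuck outcome has $|G(z_0)|\le\eta^{\lambda A/3}\le\eta^{\mu+1}$ if $A_0$ is large. So stuck outcomes have probability $O(\eta^{1/6})$.

*Low saddles.* We first sharpen the bound on $g$. The blocks preserve $\mathcal N$, so the normal components of $\Psi_m$ vanish at $\xi=0$ and are $O(\rho|\xi|)$. Likewise, the normal components of the error in (12) are $O(\varepsilon|\xi|)$. Together with $VU=\frac12\varphi U$, this gives

$$|\Psi_m^+|\le C\rho|\zeta^+|+C\varepsilon|\xi| .$$

Insert these bounds in (14), with $w=(p,\xi')$, and use $\rho\tau=o(1)$. First, the normal part of every $\zeta_m$ is at most $2|\xi'|$. Next, $\max_m|\zeta_m^+|\le C\tau\varepsilon|\xi'|$. In particular,

$$|g(p,\xi')|\le C\tau\varepsilon|\xi'|. \tag{16}$$

Let $\delta_0=|\xi(z)|\asymp\delta(z)$, and pass to the coordinates $(p,\xi/\delta_0)$. The normal part of each step is $\xi$ times a smooth matrix. So on $|\xi/\delta_0|\le3$ the steps have derivatives bounded uniformly in $\delta_0$.

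Let $G=(z^+-g(z^-))/\delta_0$. By (16) and Cauchy's estimates, each derivative of $g/\delta_0$ in the new coordinates is $O(\varepsilon\ell^C)=o(1)$ near $z$. By (9), one of the products $P$ satisfies $|PG(z)|\ge c$.

Lemma 3 gives $|G(z_0)|>\eta^{\mu+1}$, except with probability bounded by a positive power of $\eta$. For such an outcome, if it is stuck, (15) gives

$$\delta(z_J)\ge c|z_J^+|\ge c\,\eta^{\mu+1-\lambda A/3}\delta(z).$$

This implies (ii) if $A_0$ is large. □

### A.7 End of the proof

Alternate (D2) and Lemma 7 from the largest critical value downwards, finishing with (D2). Use $A=A_0$ at all levels above $v_1$. By (5), the phases other than the crossing of $v_1$ reduce $\delta$ by at most a fixed power of $\eta$. Choose $A$ at level $v_1$ large enough to outweigh that loss.

After decreasing $\gamma$, we obtain $0<\gamma\le\frac12$ and a number of steps $K$, with $\ell\le K\eta\le C\ell$, such that from every $z\in\mathcal K\setminus\mathcal N$,

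$$\mathbb P\big(f(T_K)\le\theta\ \text{ or }\ \delta(T_K)\ge\delta(z)/\eta\big)\ge1-\eta^\gamma. \tag{17}$$

We also need an estimate near $T^*$. Let $f_0=v_1/6$ and $\mathcal U=\{f\le3f_0\}$. On $\mathcal U$ we have $\delta\ge c$ and $|V|^2\ge cf$. The second-order error of a step is $O(\eta^2|r|^2)$, and the mean of $|r|^2$ is $2(f+E^*)$. Hence

$$\mathbb E[f(T_{k+1})\mid T_k]\le(1-c\eta)f(T_k)+C\eta^2E^*\qquad(T_k\in\mathcal U). \tag{18}$$

Let $f(z)<f_0$ and $k\le\eta^{-2}$. By (18) and optional stopping, $f$ reaches $f_0$ within $k$ steps with probability at most $C(f(z)+E^*)$. At that moment $f\le2f_0$. By (D1), a later exit from $\mathcal U$ requires an unbalanced block. Writing $\sigma$ for the exit time from $\mathcal U$, we obtain

$$\mathbb P(\sigma\le k)\le C\eta^{10}(f(z)+E^*),\qquad
\mathbb E[f(T_k);\sigma>k]\le e^{-c\eta k}f(z)+C\eta E^*, \tag{19}$$

where the second bound follows by iterating (18).

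By (5), we can choose $\kappa\in(0,1]$ so that $\delta^{-\kappa}$ grows by at most a factor $\eta^{-\gamma/2}$ in $K$ steps. Put $\Lambda=f\delta^{-\kappa}\ge f$. If $f(z)\ge f_0$, then (17) gives

$$\mathbb E\Lambda(T_K)\le C\theta+C(\eta^\kappa+\eta^{\gamma/2})\delta(z)^{-\kappa}.$$

If $f(z)<f_0$, then (19) gives

$$\mathbb E\Lambda(T_K)\le C(\eta^c+\eta^9)f(z)+C\eta E^*.$$

So there is $\gamma'\in(0,\frac12]$ such that, in both cases,

$$\mathbb E\Lambda(T_K)\le\eta^{\gamma'}\Lambda(z)+C\eta E^*.$$

Write $k=k'+mK$ with $0\le k'<K$. After $k'$ steps, $\Lambda\le C\eta^{-\gamma/2}\delta(T_0)^{-\kappa}$. Apply the last inequality $m$ times. Since $K\eta\le C\ell$, we have $\eta^{\gamma'm}\le\eta^{-\gamma'}e^{-c\eta k}$, and so

$$\mathbb E\Lambda(T_k)\le C\eta^{-1}e^{-c\eta k}\delta(T_0)^{-\kappa}+C\eta E^*. \tag{20}$$

Together with (4), this proves (2). □

## B Proofs of Corollary 1 and Proposition 2

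*Proof of Corollary 1* Part (a) follows from (2), Markov's inequality and the Borel–Cantelli lemma.

For (b), note that by (5) no iterate lies in $\mathcal N$. Let $\Lambda_j$ be the mean of $\Lambda$ at the start of stage $j$. We have $\delta^{-\kappa}\le C(1+\Lambda)$. If $a\ge3/c$, with $c$ as in (20), then

$$\Lambda_{j+1}\le C\eta_j^2(1+\Lambda_j)+C\eta_j .$$

Hence $\Lambda_j=O(\eta_j)$.

For large $j$, the stage has at most $\eta_j^{-2}$ steps. If it starts at $z$, then $\mathbb Ef\le Cf(z)+C\eta_j$ throughout the stage. This follows from (19) when $f(z)<f_0$, and from boundedness otherwise. Since $\eta_j=O(k^{-1}\log k)$ during stage $j$, the rate follows.

By Markov's inequality, the stage starts with $f\le\eta_j^{1/8}$, except with probability $O(\eta_j^{7/8})$. By (D1), we then have $f\le2\eta_j^{1/8}$ throughout the stage, except with probability $\eta_j^{10}$. The Borel–Cantelli lemma gives almost sure convergence. □

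*Proof of Proposition 2* Part (a) follows from (5) and $\delta(T^*)>0$.

For (b), start at a saddle outside $\mathcal N$. For flat data, take one where $Q$ reverses two eigenvectors. Otherwise, take a critical point that minimizes $\operatorname{tr}(M^\top R)$. By (12), the distances $\rho_m$ from the start after $m$ balanced blocks satisfy $\rho_{m+1}\le(1+Ch)\rho_m+Ch\varepsilon$. So $\rho_m\le\varepsilon e^{Cmh}$, which is at most $\theta$ while $mh\le\ell/(8C)$.

For (c), expand

$$f(F_iT)=f(T)+\eta V_if(T)+\eta^2q_i(T)+O(\eta^3).$$

At $T^*$ we have $q_i=\frac12\operatorname{Hess}f(V_i,V_i)\ge cE_i(T^*)$. So the mean of the $q_i$ is at least a positive constant near $T^*$. Since $|V|^2\le Cf$, it follows that near $T^*$,

$$\mathbb E[f(T_{k+1})\mid T_k]\ge(1-C\eta)f(T_k)+c\eta^2 .$$

On the rest of $\mathcal K$, $f$ is bounded below, so the same inequality holds after increasing $C$. Taking expectations and iterating gives $\liminf_k\mathbb Ef(T_k)\ge c\eta$, and (4) completes the proof. □
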